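# Sharp Approximation Thresholds for Dynamic Sensor Subset Selection in Gaussian Fields with Exact Readings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fusion center tracks a Gaussian field of known law. In each slot it activates some sensors, each of which reads one coordinate exactly. It pays its squared error plus a fixed price per activation. We determine how well this problem can be approximated in polynomial time, using a policy that draws each active set from a determinantal Gibbs distribution.

For Gauss–Markov fields with known initial state whose transition matrix $A$ and noise covariance $Q$ satisfy $AA^\top\preceq I$ and $AQA^\top\preceq Q$, the policy costs at most twice the optimum, in every dimension and at every horizon. This class contains all i.i.d. fields and all correlated random walks, and achieving a smaller constant on it is NP-hard. For reversible fields with known initial state, the factor is at most 4.

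For an arbitrary Gaussian field on a finite horizon, the ratio is at most $(1+o(1))\ln\kappa/\ln\ln\kappa$, where $\kappa$ bounds the factor by which optimal sensing lowers the cost. Moreover, $\alpha>1$ times a given mean sensor budget recovers a fraction $1-1/\alpha$ of that budget's optimal gain in decibels, up to a factor 2 in error. Improving the leading constant or this fraction is NP-hard.

## I. Introduction

Every reading in a sensor network costs energy and bandwidth. When the monitored field is correlated across space and time, most readings can be inferred from others. The fusion center must then decide which readings are worth their price.

Chattopadhyay and Mitra [1] formulated this task as minimizing the time-average mean squared error (MSE) under a constraint on the mean number of active sensors. For i.i.d. processes, they applied a Gibbs sampler to the Lagrangian cost. Their method approaches the optimum, but its convergence bound is exponential in the number of sensors. For the Gaussian model of [1, Section V-A], they note that they have no constant approximation ratio for the greedy alternatives. They leave processes with memory to future work. We ask how close to the optimum one can get in polynomial time in that model, with or without memory.

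Earlier work falls into two groups. The first concerns a single slot, where the problem is column subset selection. Volume sampling gives relative error bounds [2], [3], and a factor 2 for the single-slot Lagrangian follows directly from an expectation formula in [4]. The problem is NP-complete [5] and has no approximation scheme under the Unique Games Conjecture [6]. Determinantal distributions have also been used for static sensor placement [7].

The second group concerns Kalman filtering. Random schedules are analyzed through Riccati inequalities in [8]. For independent systems in continuous time, fast switching approaches a convex lower bound [9]. The MSE is not supermodular [10], so greedy guarantees concern the log-determinant [11] or depend on the conditioning of the model [12]. Choosing one permanent sensor set admits no constant-factor approximation unless P = NP [13]. See [14] for a recent survey. Online column selection [15], [16] also makes irrevocable choices, but its benchmark is a low-rank approximation of the whole matrix. We know of no earlier universal constant ratio, or matching upper and lower bounds, for MSE scheduling of fields correlated in both space and time.

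This paper makes the following contributions. Throughout, the law is known and Gaussian, readings are exact, and all sensors have the same price.

1. In Section IV, we prove a ratio of 2 for *dissipative* fields and 4 for *reversible* fields, both defined below. The main step is a lower bound valid for every policy. For dissipative fields, a parameter-free variant that reads at most $2\bar N+1$ sensors per slot has at most twice the optimal long-run MSE for an integer mean budget $\bar N\ge1$.
2. In Section V, we give dimension-free guarantees for every Gaussian field on a finite horizon. No stationarity, stability or Markov property is needed.
3. In Section VI, we show that it is NP-hard to improve the factor 2, or the leading terms of the guarantees in Section V.

Section II describes the model, Section III the algorithms, and Section VII concludes. Proofs are in the appendices.

## II. System Model

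The sensors are indexed by $\mathcal N=\{1,\dots,N\}$. The field $X(1),X(2),\ldots\in\mathbb R^N$ is zero-mean and jointly Gaussian. In slot $t$, the fusion center activates a set $B(t)\subseteq\mathcal N$, receives $X_k(t)$ for $k\in B(t)$, and declares an estimate $\hat X(t)$. A policy may choose $B(t)$ using all earlier readings and private randomness. It may use any causal estimator.

### A. Problem framework

For a horizon $T$ and a price $\lambda>0$, define

$$
D=\frac1T\sum_{t=1}^T\mathbb E\|X(t)-\hat X(t)\|^2,\qquad n=\frac1T\sum_{t=1}^T\mathbb E|B(t)|,\qquad J=D+\lambda n .
$$

The cost of never sensing is $V=\frac1T\sum_t\mathbb E\|X(t)\|^2$. For $T=\infty$, each time average is replaced by its limit superior. The two problems of [1] are

$$
D^*(\bar N)=\inf\{D:\ n\le\bar N\}, \tag{P1}
$$

$$
J^*(\lambda)=\inf J. \tag{P2}
$$

A *schedule* is a set $S=\{(t,k):k\in B(t)\}$. Let $\bar P_t$ and $P_t$ be the conditional covariances of $X(t)$ before and after the readings of slot $t$. Put $\operatorname{err}(S)=\sum_{t\le T}\operatorname{tr}P_t$.

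Gaussian conditional covariances do not depend on the values read. Since $B(t)$ is determined by the earlier history, an adaptive policy has the covariances of its realized schedule. Thus, for finite $T$,

$$
TD\ge\mathbb E\operatorname{err}(S),\qquad Tn=\mathbb E|S|, \tag{1}
$$

with equality for the conditional-mean estimator. In particular, (P2) is then solved by a deterministic schedule.

Let $M$ be the covariance of $(X(1),\dots,X(T))$, with eigenvalues $\sigma_1(M)\ge\sigma_2(M)\ge\cdots$. Conditioning on all of $S$ subtracts a matrix of rank at most $|S|$ from $M$. Hence

$$
\operatorname{err}(S)\ge\sum_{i>|S|}\sigma_i(M). \tag{2}
$$

### B. Two classes of fields

A field is **dissipative** if $X(t)=AX(t-1)+W(t)$, where $X(0)=0$, the $W(t)$ are i.i.d. with covariance $Q\succeq0$, and

$$
AA^\top\preceq I,\qquad AQA^\top\preceq Q .
$$

This holds whenever $\|A\|\le1$ and $A$ commutes with $Q$. Examples are the i.i.d. model of [1] ($A=0$), random walks with arbitrary $Q$, and arbitrary contractions driven by spatially white noise.

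A field is **reversible** if $X(t)=C\xi(t)$ for some matrix $C$, where $\xi(t)=A\xi(t-1)+W(t)$, $\xi(0)=0$, the $W(t)$ are i.i.d. with covariance $I$, $A=A^\top$, and $\|A\|\le1$. These are the linear images of Gauss–Markov chains with nonsingular noise that satisfy detailed balance and do not grow exponentially.

## III. Determinantal Gibbs Sampling

### A. The algorithms

The energy used in [1] is the cost itself, and its partition function is a sum of $2^N$ terms. We use the energy $|B|\ln\mu-\ln\det(\bar P_t)_B$, where $\mu>0$ and the subscript denotes a principal submatrix. Its partition function is a single determinant. This gives the Determinantal Gibbs (DG) algorithm and its fixed-size version (FG).

> **DG($\mu$) algorithm.** In slot $t$, choose $B(t)=B$ with probability
> $$\frac{\det\big((\bar P_t)_B/\mu\big)}{\det(I+\bar P_t/\mu)}.$$
> Read these sensors and declare the conditional mean.

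> **FG($b$) algorithm.** Let $b\ge2$ be an integer. If $\operatorname{rank}\bar P_t\le b$, read at most $b$ sensors that determine $X(t)$. Otherwise, choose a set of size $b$ with probability proportional to $\det(\bar P_t)_B$. Declare the conditional mean.

Both distributions can be sampled exactly with polynomially many arithmetic operations [17], so no Markov chain has to mix. Neither algorithm looks ahead.

### B. Comparison with a Kalman filter

Write $P|B$ for the covariance left from $P$ after reading the coordinates in $B$. Put

$$
\psi(P,r)=rP(P+rI)^{-1},\qquad\psi(P,0)=0 .
$$

This is the covariance left after reading *all* coordinates in white noise of variance $r$.

**Lemma 1.** *Let $B$ be drawn with $\bar P_t=P$.*

*(a) Under DG($\mu$), $\mathbb E(P|B)=\psi(P,\mu)$ and $\mu\,\mathbb E|B|=\operatorname{tr}\psi(P,\mu)$.*

*(b) Under FG($b$), there is $r=r(P)\ge0$ such that $\mathbb E(P|B)\preceq\psi(P,r)$ and $\operatorname{tr}\psi(P,r)\ge(b-1)r$.*

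*Proof.* See Appendix A. Part (a) is known; see [4]. ∎

Part (a) implies that DG($\mu$) always satisfies

$$
D=\mu n. \tag{3}
$$

Now consider a fictitious Kalman filter that reads every sensor in every slot, in white noise of variance $\mu$. Let $\bar Z_t(\mu)$ and $Z_t(\mu)$ be its error covariances for $X(t)$ before and after slot $t$. Define

$$
\mathrm{KF}(\mu)=\frac1T\sum_{t=1}^T\operatorname{tr}Z_t(\mu).
$$

**Lemma 2.** *For any Gaussian field, DG($\mu$) satisfies $\mathbb EP_t\preceq Z_t(\mu)$ for all $t$. So does FG($b$), provided that $\operatorname{tr}Z_t(\mu)<(b-1)\mu$ for all $t$.*

*Proof.* See Appendix B. The use of Jensen's inequality on a Riccati map follows [8]. ∎

## IV. Dissipative and Reversible Fields

In this section, $\gamma=1$ for a dissipative field and $\gamma=2$ for a reversible field.

### A. The relaxed problem (P2)

**Theorem 1.** *For a dissipative or reversible field, every $\lambda>0$ and every $T\le\infty$,*

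$$
\frac1\gamma\,\mathrm{KF}(\lambda)\ \le\ J^*(\lambda)\ \le\ J_{\mathrm{DG}(\lambda)}\ \le\ 2\,\mathrm{KF}(\lambda).
$$

*Hence DG($\lambda$) has approximation ratio at most 2 on dissipative fields and at most 4 on reversible fields.*

*Proof.* See Appendix C. ∎

The first inequality is the main point. In a dissipative field, paying $\lambda$ per exact reading is never cheaper than receiving all readings for free in noise of variance $\lambda$. One Riccati recursion therefore determines the optimal scheduling cost within a factor 2.

### B. Mean and hard constraints on the number of active sensors

**Theorem 2.** *Let the field be dissipative or reversible, and suppose $0<D^*(\bar N)<\infty$.*

*(a) Let $T\le\infty$ and $b>\gamma\bar N$. With $\mu=\gamma D^*(\bar N)/(b-\gamma\bar N)$, DG($\mu$) satisfies*

$$
n\le b,\qquad D\le\frac{\gamma b}{b-\gamma\bar N}\,D^*(\bar N).
$$

*(b) Let $T=\infty$, and let $b>\gamma\bar N+1$ be an integer. In every slot, FG($b$) satisfies*

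$$
\mathbb E\|X(t)-\hat X(t)\|^2\le\frac{\gamma(b-1)}{b-1-\gamma\bar N}\,D^*(\bar N).
$$

*Proof.* See Appendix D. ∎

One need not know $D^*(\bar N)$ to use part (a). The proof shows that any $\mu$ with $\mathrm{KF}(\mu)\le b\mu$ gives $n\le b$ and $D\le b\mu$. Since $\mathrm{KF}(\mu)/\mu$ is nonincreasing, $\mu$ can be tuned by bisection. In part (b), the algorithm obeys a hard constraint, while its competitor obeys only a mean constraint.

## V. Arbitrary Gaussian Fields

In general, $\mathrm{KF}(\lambda)$ is not within a constant factor of $J^*(\lambda)$. We instead compare the law of the whole schedule with a partition function over space and time. Define

$$
L(\theta)=\frac1T\ln\det(I+M/\theta).
$$

**Lemma 3.** *For any Gaussian field, finite $T$ and $\theta>0$, DG($\mu$) satisfies*

$$
n\big(1+\ln(\mu/\theta)\big)\le L(\theta).
$$

*On the other hand, every policy satisfies*

$$
L(\theta)\le \frac D\theta+n\ln\Big(1+\frac V{n\theta}\Big),
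$$

*where the last term is zero if $n=0$.*

*Proof.* See Appendix E. Writing the probability of an adaptive sample as one determinant divided by normalizers is an idea of [18], also used in [19]. ∎

**Theorem 3.** *Consider any Gaussian field with finite $T$ and $V>0$, and let $\kappa>1$.*

*(a) Suppose $V\le\kappa J^*(\lambda)$. Put $\ell=\ln\kappa$, and let $\omega>0$ solve $\omega e^\omega=\ell$. Then DG($\lambda/\omega$) satisfies*

$$
\frac{J}{J^*(\lambda)}\le\frac{\ell+\ln(1+\ell)}{\omega}=(1+o(1))\frac{\ln\kappa}{\ln\ln\kappa}\qquad(\kappa\to\infty).
$$

*(b) Suppose $D^*(\bar N)\le V/\kappa$, and let $\alpha\ge1$. With $\mu=(1+\alpha\kappa)^{1/\alpha}V/(\kappa\alpha\bar N)$, DG($\mu$) satisfies*

$$
n\le\alpha\bar N,\qquad D\le(1+\alpha\kappa)^{1/\alpha}\,\frac V\kappa\le\frac{2V}{\kappa^{1-1/\alpha}} .
$$

*Proof.* See Appendix E. ∎

The ratio in part (a) is below 5 for $\kappa=100$ and below 8.5 for $\kappa=10^6$. Part (b) gives the fraction $1-1/\alpha$ of the gain in decibels stated in the abstract.

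## VI. Optimality of the Guarantees

The instances below have the form $X(t)=AX(t-1)+W(t)$, $X(0)=0$, with rational $A$ and $Q$.

**Theorem 4.** *Fix a small $\epsilon>0$ and a rational $\alpha>1$. In (b) and (c), fix any sufficiently large $\kappa$. The following tasks are NP-hard, both for $T=\infty$ and for every sufficiently large fixed $T$.*

*(a) For $A=0$: approximating $J^*(\lambda)$ within a factor $2-\epsilon$; and, given $\bar N$ and $D_0$, distinguishing*

$$
D^*(\bar N)\le D_0\quad\text{from}\quad D^*(\alpha\bar N)\ge\Big(\frac\alpha{\alpha-1}-\epsilon\Big)D_0 .
$$

*(b) For nilpotent $A$, under the promise $V\le\kappa J^*(\lambda)$: approximating $J^*(\lambda)$ within a factor $(1-\epsilon)\ln\kappa/\ln\ln\kappa$.*

*(c) For nilpotent $A$: distinguishing*

$$
D^*(\bar N)\le V/\kappa\quad\text{from}\quad D^*(\alpha\bar N)\ge V/\kappa^{1-1/\alpha+\epsilon}.
$$

*Proof.* See Appendix H. ∎

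Part (a) matches Theorems 1 and 2(a) for dissipative fields. Parts (b) and (c) match Theorem 3. The cost of a finite schedule can be evaluated in polynomial time, so a randomized scheduler that beat these bounds in expectation would give NP = RP.

All three parts use one reduction. A *gadget* consists of a secret $\zeta\sim\mathsf N(0,I_d)$ and $s$ successive vectors of sensor outputs

$$
G_j\zeta+\nu_j,\qquad j=1,\dots,s.
$$

The matrices $G_j$ are rational, and the $\nu_j$ are independent standard normal vectors. Let $p$ be the total number of outputs and $V_g$ their total variance. Let $\Gamma(\lambda)$ be the minimum of $\operatorname{err}(S)+\lambda|S|$ over schedules for the gadget.

An observer who knows $\zeta$ incurs total error $p$ without reading any output. We add faint sensors that reveal the secrets of many gadgets, at about $d$ readings per gadget, exactly when a formula is satisfiable.

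**Lemma 4.** *Fix a gadget, a rational $\lambda>0$ and $\delta\in(0,\frac12)$. There are a constant $T_0$ and a polynomial-time map from 3SAT formulas to an integer $m$ and a field with $A^s=0$, such that for $T_0\le T\le\infty$:*

1. *$\frac12mV_g\le V\le2mV_g$ and $J^*(\lambda)\ge\frac12mp\min(1,\lambda)$.*
2. *If the formula is satisfiable, some schedule has $n\le(1+\delta)md$ and $D\le(1+\delta)mp$.*
3. *If it is unsatisfiable, $J^*(\lambda)\ge(1-\delta)m\Gamma(\lambda)$.*

*Proof.* See Appendix F. The construction uses Shamir's polynomial secret sharing [21]. Reductions from Label Cover to sparse linear algebra go back to [22]. ∎

**Lemma 5.** *(a) For rational $x>0$ and $\delta>0$, there is a one-stage gadget with*

$$
\Gamma(x^2p/d)\ge(1-\delta)(1+x)^2p.
$$

*(b) For integers $s\ge d\ge1$ and $c\ge1$, put $u=(2c)^{s/d}$. There is a gadget with $s$ scalar stages such that $\Gamma(c)\ge sc$ and $u/2\le V_g\le2su$.*

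*Proof.* See Appendix G. ∎

## VII. Conclusions

For known Gaussian fields with exact, equally priced readings, determinantal Gibbs sampling attains the approximation threshold of (P2) in two settings. The threshold is 2 for dissipative fields, and is asymptotic to $\ln\kappa/\ln\ln\kappa$ for arbitrary fields on a finite horizon. For reversible fields, which include the i.i.d. ones, we have only located it between 2 and 4. We have not treated the observation noise or the unknown parameters allowed in the general model of [1].

## Appendix A: Proof of Lemma 1

For a vector $y$, the Schur complement formula gives

$$
\det(P_B)\,y^\top(P|B)y=\det\begin{pmatrix}P_B&(Py)_B\\(Py)_B^\top&y^\top Py\end{pmatrix}.
$$

Both sides vanish if $P_B$ is singular. Multiply by $\mu^{N-|B|}$ and sum over $B$. By the principal minor expansion, the right side becomes

$$
\det\begin{pmatrix}P+\mu I&Py\\y^\top P&y^\top Py\end{pmatrix}=\det(P+\mu I)\,y^\top\psi(P,\mu)y .
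$$

With $z=1/\mu$, this says

$$
\sum_Bz^{|B|}\det(P_B)\,(P|B)=\det(I+zP)\,P(I+zP)^{-1}, \tag{4}
$$

which is the first claim of (a). Differentiating $\sum_Bz^{|B|}\det P_B=\det(I+zP)$ gives the second.

For (b), take $r=0$ if $\operatorname{rank}P\le b$. Otherwise, let $\sigma_i$ be the eigenvalues of $P$. Let $e_j$ be their elementary symmetric polynomials, and $e_j^{(i)}$ those with $\sigma_i$ omitted. Put

$$
r_j^{(i)}=e_j^{(i)}/e_{j-1}^{(i)},\qquad r=e_b/e_{b-1}.
$$

The coefficient of $z^b$ in (4) shows that $\mathbb E(P|B)$ has the eigenvectors of $P$, with eigenvalues

$$
\frac{\sigma_ie_b^{(i)}}{e_b}=\frac{\sigma_ir_b^{(i)}}{\sigma_i+r_b^{(i)}} .
$$

Since $e_j=e_j^{(i)}+\sigma_ie_{j-1}^{(i)}$, the number $r$ is a weighted average of $r_b^{(i)}$ and $r_{b-1}^{(i)}$. Newton's inequalities then give $r_b^{(i)}\le r\le r_{b-1}^{(i)}$. The first inequality yields $\mathbb E(P|B)\preceq\psi(P,r)$. The second yields

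$$
\frac{\operatorname{tr}\psi(P,r)}r\ge\sum_i\frac{\sigma_i}{\sigma_i+r_{b-1}^{(i)}}=\sum_i\frac{\sigma_ie_{b-2}^{(i)}}{e_{b-1}}=b-1 .
$$

## Appendix B: Proof of Lemma 2

Fix a finite horizon. Let $\mathcal P_t$ and $\mathcal Z_t$ be the conditional covariances of the entire trajectory after slot $t$, for the algorithm and the fictitious filter respectively. Both start from $M$.

Let $E_t$ select the coordinates of slot $t$. Observing that slot in noise of variance $r$ maps $\mathcal P$ to

$$
\mathcal F_t(\mathcal P,r)=\min_K\big[(I-KE_t)\mathcal P(I-KE_t)^\top+rKK^\top\big].
$$

The Kalman gain attains this minimum in the semidefinite order. Thus $\mathcal F_t$ is monotone in each argument and jointly concave.

Regress the trajectory error on the error in slot $t$, with coefficient matrix $H$ and residual covariance $\mathcal R$. An observation of slot $t$ that leaves covariance $U$ there leaves $HUH^\top+\mathcal R$ for the trajectory. Lemma 1 therefore gives

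$$
\mathbb E[\mathcal P_t\mid\text{past}]\preceq\mathcal F_t(\mathcal P_{t-1},r_t),
$$

where $r_t=\mu$ for DG and $r_t=r(\bar P_t)$ for FG.

Assume inductively that $\mathbb E\mathcal P_{t-1}\preceq\mathcal Z_{t-1}$, and put $\bar r=\mathbb Er_t$. Then

$$
\mathbb E\mathcal P_t\preceq\mathbb E\mathcal F_t(\mathcal P_{t-1},r_t)\preceq\mathcal F_t(\mathcal Z_{t-1},\bar r). \tag{5}
$$

It suffices to show $\bar r\le\mu$, which is immediate for DG.

For FG, take the trace of the slot-$t$ block in the second inequality of (5). Lemma 1(b) gives $(b-1)\bar r\le\operatorname{tr}\psi(\bar Z_t,\bar r)$. The function $\operatorname{tr}\psi(\bar Z_t,r)/r$ is nonincreasing, and by hypothesis it is below $b-1$ at $r=\mu$. Hence $\bar r<\mu$.

## Appendix C: Proof of Theorem 1

By (3) and Lemma 2, DG($\lambda$) has $J=2D\le2\mathrm{KF}(\lambda)$. By (1), it remains to prove that

$$
\sum_{t=1}^T\operatorname{tr}Z_t\le\gamma\big(\operatorname{err}(S)+\lambda|S|\big) \tag{6}
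$$

for finite $T$ and every schedule $S$, where $Z_t=Z_t(\lambda)$. Taking limits superior then covers $T=\infty$.

### 1) Dissipative fields

We may assume $Q\succ0$. Indeed, replacing $Q$ by $Q+\epsilon I$ preserves dissipativity. The left side of (6) is continuous in $\epsilon$. The right side is upper semicontinuous, being a minimum over linear estimators of continuous functions.

The fictitious filter satisfies

$$
Z_0=0,\qquad\bar Z_t=AZ_{t-1}A^\top+Q,\qquad Z_t^{-1}=\bar Z_t^{-1}+I/\lambda .
$$

*Step 1: the dynamics contract in the filter's metric.* We claim that

$$
A^\top\bar Z_{t+1}^{-1}A\preceq\bar Z_t^{-1}=Z_t^{-1}-I/\lambda . \tag{7}
$$

For positive definite $U$ and $U'$, the inequalities $AUA^\top\preceq U'$ and $A^\top U'^{-1}A\preceq U^{-1}$ are equivalent.

Suppose $AZ_{t-1}A^\top\preceq Z_t$, which holds for $t=1$. Then

$$
A\bar Z_tA^\top=A(AZ_{t-1}A^\top)A^\top+AQA^\top\preceq\bar Z_{t+1},
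$$

which is (7). Adding $A^\top A/\lambda\preceq I/\lambda$ gives $A^\top Z_{t+1}^{-1}A\preceq Z_t^{-1}$. Hence $AZ_tA^\top\preceq Z_{t+1}$, and the induction continues.

*Step 2: a potential.* For $Z\succ0$ and $P\succeq0$, define

$$
\Phi(Z,P)=\operatorname{tr}\big(I-Z^{-1/2}PZ^{-1/2}\big)_+ ,
$$

where the subscript denotes the positive part. This measures how far a schedule is ahead of the filter. Let $\nu_+$ count positive eigenvalues. Sylvester's law of inertia and the variational formula for the positive part give

$$
\Phi(Z,P)=\int_0^1\nu_+(xZ-P)\,dx=\min\{\operatorname{tr}(Z^{-1}H):H\succeq0,\ H\succeq Z-P\}. \tag{8}
$$

Put $\varphi_t=\Phi(\bar Z_t,\bar P_t)\ge0$. Since $\bar Z_1=\bar P_1=Q$, we have $\varphi_1=0$.

*Step 3: each reading adds at most one unit.* For $x\ge0$,

$$
xZ_t-P_t\preceq(x\bar Z_t-\bar P_t)+(\bar P_t-P_t).
$$

The last matrix has rank at most $|B(t)|$. The integral formula in (8) gives

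$$
\Phi(Z_t,P_t)\le\varphi_t+|B(t)| .
$$

*Step 4: a lead over the filter uses up potential.* Let $H$ attain the minimum in (8) for $(Z_t,P_t)$. Since $\bar Z_{t+1}-\bar P_{t+1}=A(Z_t-P_t)A^\top$, the matrix $AHA^\top$ is feasible for $(\bar Z_{t+1},\bar P_{t+1})$. By (7),

$$
\varphi_{t+1}\le\operatorname{tr}(Z_t^{-1}H)-\frac{\operatorname{tr}H}\lambda\le\varphi_t+|B(t)|-\frac{\operatorname{tr}Z_t-\operatorname{tr}P_t}\lambda .
$$

Summing over $t$ proves (6) with $\gamma=1$.

### 2) Reversible fields

We compare filtering with smoothing, using the two-filter formula [20] in block form. Put $\Delta=I+A^2+C^\top C/\lambda$. Given all fictitious observations, the precision matrix of $(\xi(1),\dots,\xi(T))$ is block tridiagonal. Its off-diagonal blocks are $-A$. Its diagonal blocks are $\Delta$, except for the last, which is $\Delta-A^2$.

Define

$$
\Psi(F)=\Delta-AF^{-1}A,\qquad F_t=\Psi^{t-1}(\Delta),\qquad F'_t=\Psi^{T-t+1}(I).
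$$

Block elimination shows that the filtering precision of $\xi(t)$ is $F_t-A^2$. Its smoothing precision is $F_t+F'_t-\Delta$.

The map $\Psi$ is monotone, $\Psi(I)\succeq I$, and $\Psi(F)\preceq\Delta$ for $F\succ0$. So, for all $j\ge1$,

$$
\Psi^j(I)\preceq\Psi^{t-1}(\Psi^j(I))\preceq F_t .
$$

Thus $F'_t\preceq F_t$. Since $\Delta\succeq2A^2$, the smoothing precision is at most $2(F_t-A^2)$. The filtering covariance is therefore at most twice the smoothing covariance.

The total smoothing error for $X$ is $\operatorname{tr}\psi(M,\lambda)$. By (2),

$$
\sum_t\operatorname{tr}Z_t\le2\operatorname{tr}\psi(M,\lambda)\le2\sum_i\min(\sigma_i(M),\lambda)\le2\big(\operatorname{err}(S)+\lambda|S|\big).
$$

## Appendix D: Proof of Theorem 2

Theorem 1 at price $\mu$ gives

$$
\mathrm{KF}(\mu)\le\gamma\big(D^*(\bar N)+\mu\bar N\big). \tag{9}
$$

In (a), the right side equals $b\mu$. Then (3) and Lemma 2 give $\mu n=D\le b\mu$, which proves both claims.

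For (b), the state covariance of the fictitious filter follows a time-invariant monotone recursion started from zero. Hence $Z_t(\mu)$ is nondecreasing in $t$, and $\sup_t\operatorname{tr}Z_t(\mu)=\mathrm{KF}(\mu)$.

If $\mu>\gamma D^*(\bar N)/(b-1-\gamma\bar N)$, then (9) puts this supremum below $(b-1)\mu$. Lemma 2 gives $\mathbb E\operatorname{tr}P_t\le(b-1)\mu$ for all $t$. Since FG does not depend on $\mu$, we may let $\mu$ decrease to its lower limit.

## Appendix E: Proofs of Lemma 3 and Theorem 3

*Lemma 3.* The chain rule for determinants gives $\prod_t\det(\bar P_t)_{B(t)}=\det M_S$. So DG($\mu$) produces the schedule $S$ with probability

$$
\frac{\det(M_S/\mu)}{\prod_t\det(I+\bar P_t/\mu)} .
$$

Consequently,

$$
\mathbb E\Big[(\mu/\theta)^{|S|}\prod_t\det(I+\bar P_t/\mu)\Big]=\sum_S\det(M_S/\theta)=\det(I+M/\theta).
$$

Take logarithms and apply Jensen's inequality. By $\ln(1+x)\ge x/(1+x)$ and Lemma 1(a),

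$$
\ln\det(I+\bar P_t/\mu)\ge\mathbb E\big[|B(t)|\,\big|\,\text{past}\big].
$$

This proves the first claim.

For the second, fix a schedule of size $k$. Apply concavity of the logarithm to the $k$ largest eigenvalues of $M$. Apply $\ln(1+x)\le x$ and (2) to the others. This gives

$$
\ln\det(I+M/\theta)\le k\ln\Big(1+\frac{TV}{k\theta}\Big)+\frac{\operatorname{err}(S)}\theta .
$$

The first term is concave and increasing in $k$. Take expectations and use (1).

*Theorem 3(a).* An optimal schedule has $n=xJ^*/\lambda$ and $D=(1-x)J^*$ for some $x\in[0,1]$. With $\theta=\lambda/\ell$, the second claim of Lemma 3 gives

$$
\frac{\lambda L(\theta)}{J^*}\le(1-x)\ell+x\ln\Big(1+\frac{\kappa\ell}x\Big)\le\ell+x\ln\Big(1+\frac\ell x\Big)\le\ell+\ln(1+\ell).
$$

For $\mu=\lambda/\omega$, we have $\ln(\mu/\theta)=\omega$. By (3) and the first claim, DG has cost

$$
(\mu+\lambda)n\le\frac{\mu+\lambda}{1+\omega}L(\theta)=\frac{\lambda L(\theta)}\omega .
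$$

Finally, $\omega\sim\ln\ell$ as $\kappa\to\infty$.

*Theorem 3(b).* Take $\theta=V/(\kappa\alpha\bar N)$. The second claim of Lemma 3 gives

$$
L(\theta)\le\alpha\bar N+\bar N\ln(1+\alpha\kappa)=\alpha\bar N\big(1+\ln(\mu/\theta)\big).
$$

The first claim gives $n\le\alpha\bar N$, and (3) bounds $D$. The last inequality of the theorem follows from $1+\alpha\kappa\le(1+\alpha)\kappa\le2^\alpha\kappa$.

## Appendix F: Proof of Lemma 4

We use the Label Cover theorem [23], [24]. For each $\epsilon_0>0$, there are a finite alphabet $\Sigma$ and a polynomial-time map from 3SAT formulas to bipartite graphs with a nonempty relation $R_e\subseteq\Sigma^2$ on each edge. If the formula is satisfiable, some labeling of the vertices satisfies every edge. Otherwise, no labeling satisfies more than a fraction $\epsilon_0$ of the edges.

Fix a large integer $h\ge\Gamma(\lambda)/\lambda$ and take $\epsilon_0=h^{-5}$. Discard isolated vertices, and let $g_v$ be the degree of $v$. Now replace each edge by $h$ parallel copies, and let $m\ge h$ be the new number of edges. Then $v$ has degree $hg_v$, and $\sum_vg_v=2m/h$.

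### 1) A lock for scalar secrets

Give each edge an independent secret $\zeta_e\sim\mathsf N(0,1)$. For each vertex $v$ and label $a$, let $f_{v,a}$ be a polynomial of degree less than $g_v$ with independent $\mathsf N(0,\Omega)$ coefficients. There are two kinds of *keys*:

- for each $(v,a)$, $g_v$ keys of the form $f_{v,a}(i)$;
- for each edge $e=vv'$ and each $(a,a')\in R_e$, one key $\zeta_e+f_{v,a}(i)+f_{v',a'}(i)$.

Each key has its own evaluation point $i\in\{1,\dots,q\}$, where $q$ is the number of keys. Set $\Omega=hq^{2q^2+1}$, which has polynomial bit length. The full list of keys determines all secrets linearly.

Given a satisfying labeling, read the $g_v$ keys that determine the chosen polynomial at each vertex, and one key per edge. This reveals all secrets with $(1+2/h)m$ readings.

Now suppose the formula is unsatisfiable, and let $S$ be any set of keys. Call $(v,a)$ *heavy* if more than $g_v$ keys of $S$ involve $f_{v,a}$, and *light* otherwise. Call $e$ *exposed* if some pair in $R_e$ has both labels heavy.

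*Few edges are exposed.* Let $\ell_v$ be the number of heavy labels at $v$, and let $x$ be the number of exposed edges. Each key involves at most two polynomials, so

$$
\sum_{e=vv'}(\ell_v+\ell_{v'})=h\sum_vg_v\ell_v\le2h|S| .
$$

Give each vertex a uniformly random heavy label, where one exists. If $x>0$, soundness and convexity give

$$
\frac m{h^5}\ge\sum_{e\text{ exposed}}\frac1{\ell_v\ell_{v'}}\ge\sum_{e\text{ exposed}}\frac4{(\ell_v+\ell_{v'})^2}\ge\frac{x^3}{h^2|S|^2}.
$$

Therefore

$$
x\le(m+|S|)/h. \tag{10}
$$

*The other secrets stay hidden.* Reveal all heavy polynomials and the secrets of all exposed edges. This determines each key of $S$ that involves no light polynomial. After subtracting known terms, the remaining keys have the form $R\zeta'+\eta$. Here $\zeta'$ lists the unexposed secrets, $R^\top R\preceq qI$, and $\eta$ is the contribution of the light polynomials.

A light polynomial at $v$ is evaluated at no more than $g_v$ distinct points. Its Vandermonde rows are therefore independent. Their Gram matrix is a positive definite integer matrix, of size at most $q$ and trace at most $q^{2q}$. Its determinant is at least 1, so its least eigenvalue is at least $q^{-2q^2}$.

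Each remaining key involves a light polynomial. Summing over these independent polynomials gives $\operatorname{Cov}(\eta)\succeq hqI$. The posterior precision of $\zeta'$ is thus at most $(1+1/h)I$. Withholding the revealed information only increases the covariance, so

$$
\operatorname{Cov}\big((\zeta_e)_e\mid\text{keys in }S\big)\succeq(1-1/h)\,\Pi, \tag{11}
$$

where $\Pi$ projects onto the coordinates of the unexposed edges.

### 2) The field

A *packet* consists of $m$ independent copies of the gadget, one per edge, and $d$ independent locks, one per coordinate of the secrets. A fresh packet is launched in every slot.

There are $s$ banks of sensors. In slot $t+j-1$, bank $j$ carries the stage-$j$ outputs of packet $t$ and a copy of all its keys. The keys are multiplied by a small positive rational, chosen so that all key copies of a packet have total variance at most 1.

Bank 1 is pure innovation. For $j>1$, bank $j$ is a linear function of the keys held by bank $j-1$ in the previous slot, plus fresh noise. The field is therefore Gauss–Markov with $A^s=0$, and its rational matrices $A,Q$ can be computed in polynomial time. At least $T-s$ packets pass through all their stages within the horizon.

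### 3) Completing the proof

Take $T\ge2s$. The bounds on $V$ follow by counting packets. Each output contains its own unit-variance noise, so it costs at least $\min(1,\lambda)$ whether or not it is read. This proves claim 1.

If the formula is satisfiable, open all $d$ locks of each packet at its launch. Then $n\le(1+2/h)md$ and $D\le mp+1$. This proves claim 2 for large $h$.

Suppose the formula is unsatisfiable, and fix a schedule. Packets are independent, so their costs add. Consider a complete packet in which $k$ key copies are read. Give the estimator all these keys at the launch, which can only reduce its error.

By (10), at most $(dm+k)/h$ edges are exposed in one or more locks. By (11), the conditional covariance of the outputs dominates $1-1/h$ times that of independent gadgets on the other edges, padded with zeros.

The error of a fixed schedule is a minimum, over linear estimators, of nonnegative linear functions of the covariance. It is therefore monotone and homogeneous in the covariance. So the packet costs at least

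$$
\lambda k+\Big(1-\frac1h\Big)\Big(m-\frac{dm+k}h\Big)\Gamma(\lambda)\ \ge\ \Big(1-\frac{d+1}h\Big)m\Gamma(\lambda),
$$

where we used $h\ge\Gamma(\lambda)/\lambda$. Taking $h$ and $T_0$ large and applying (1) proves claim 3.

## Appendix G: Proof of Lemma 5

*(a)* Let $\eta>0$ be small, with $1/\eta$ an integer, and put $p=d/\eta$. Let $U$ be a $p\times d$ matrix with independent $\mathsf N(0,1/d)$ entries. For a set $S$ of $k$ rows, define

$$
\phi_S=\frac1d\operatorname{tr}(\eta I+U_S^\top U_S)^{-1},\qquad y_k=\mathbb E\phi_S>0 .
$$

We use two standard Gaussian bounds [25]. A $\Lambda$-Lipschitz function of a standard Gaussian vector falls more than $t$ below its mean with probability at most $e^{-t^2/(2\Lambda^2)}$. Also, the least singular value of $U$ is below $\sqrt{p/d}-2$ with probability at most $e^{-d/2}$.

The gradient of $\phi_S$ in $U_S$ is $-\frac2dU_S(\eta I+U_S^\top U_S)^{-2}$. Its Frobenius norm is at most $d^{-1/2}\eta^{-3/2}$. Hence

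$$
\Pr(\phi_S<y_k-\eta)\le e^{-\eta^5d^2/2}.
$$

There are only $2^{d/\eta}$ sets $S$. For large $d\ge1/\eta$, we may therefore fix $U$ such that

$$
\phi_S\ge y_{|S|}-\eta\ \text{ for all }S,\qquad U^\top U\succeq(1-4\sqrt\eta)\frac pd\,I . \tag{12}
$$

Next, take $k+1$ independent Gaussian rows $u_i$ of the same law. Put $a_i=u_i^\top(\eta I+\sum_{j\ne i}u_ju_j^\top)^{-1}u_i$, so that $\mathbb Ea_i=y_k$. The Sherman–Morrison formula gives

$$
d=\eta\operatorname{tr}\Big(\eta I+\sum_iu_iu_i^\top\Big)^{-1}+\sum_i\frac{a_i}{1+a_i}.
$$

Take expectations, and use Jensen's inequality and $y_{k+1}\le y_k$. Rearranging gives

$$
\frac{k+1}d\ge(1-\eta y_k)\Big(1+\frac1{y_k}\Big). \tag{13}
$$

Use the gadget $G=U/\sqrt\eta$. Reading $S$ leaves covariance $\Sigma_S=(I+G_S^\top G_S)^{-1}$ for the secret. Thus

$$
\operatorname{err}(S)=p-k+\operatorname{tr}\big[(G^\top G-G_S^\top G_S)\Sigma_S\big]\ge p-k-d+(1-4\sqrt\eta)\,p\,\phi_S .
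$$

At $\lambda=x^2p/d$ and for $\eta<x^2$, equations (12) and (13) give

$$
\frac{\operatorname{err}(S)+\lambda k}p\ge1+x^2+(1-4\sqrt\eta-\eta x^2)\,y_k+\frac{x^2-\eta}{y_k}-O(\eta).
$$

By the arithmetic–geometric mean inequality, this is at least $(1+x)^2-O(\sqrt\eta)$, with constants depending only on $x$. Choose $\eta$ small. The cost of each set is continuous in $G$, so a close rational approximation of $G$ proves (a).

*(b)* The geometric mean decomposition [26] states that any nonsingular real square matrix equals $O_1RO_2$, where $O_1,O_2$ are orthogonal and $R$ is upper triangular. Every diagonal entry of $R$ equals the geometric mean of the singular values.

Apply it to a matrix with $d$ singular values $\sqrt u$ and $s-d$ singular values 1. Then $R^\top R=I+GG^\top$ for some $s\times d$ matrix $G$. Use the rows of $G$ as the stages.

Since $R$ is the Cholesky factor of the output covariance, each output has conditional variance $u^{d/s}=2c$ given all earlier outputs. The total variance is $du+s-d$. After a small rational perturbation of $G$, the conditional variances are still at least $c$, and $u/2\le V_g\le2su$.

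At price $c$, every stage costs at least $c$, whether or not it is read. Hence $\Gamma(c)\ge sc$.

## Appendix H: Proof of Theorem 4

We apply Lemma 4 with $1/\delta$ a large integer and $\bar N=(1+\delta)md$. We also use the elementary bound

$$
D^*(\alpha\bar N)\ge J^*(\lambda)-\lambda\alpha\bar N. \tag{14}
$$

*(a)* Use Lemma 5(a) with $\lambda=x^2p/d$. There is one stage, so $A=0$.

For $x=1$, a satisfiable formula gives $J^*\le2(1+\delta)mp$. An unsatisfiable one gives $J^*\ge4(1-\delta)^2mp$. The ratio tends to 2 as $\delta\to0$.

For $x=1/(\alpha-1)$, put $D_0=(1+\delta)mp$. A satisfiable formula gives $D^*(\bar N)\le D_0$. For an unsatisfiable one, (14) gives

$$
D^*(\alpha\bar N)\ge mp\big[(1-\delta)^2(1+x)^2-\alpha(1+\delta)x^2\big].
$$

The bracket tends to $\alpha/(\alpha-1)$ as $\delta\to0$.

*(b)* Use Lemma 5(b) with $d=1$ and $\lambda=c=s/\delta$, so that $p=s$. The satisfiable and unsatisfiable cases give, respectively,

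$$
J^*\le(1+\delta)^2mc\qquad\text{and}\qquad J^*\ge(1-\delta)msc.
$$

In both cases, claim 1 of Lemma 4 gives $V/J^*\le8(2s/\delta)^s$.

Choose the largest $s$ for which this bound is at most $\kappa$. For fixed $\delta$, we have $s\sim\ln\kappa/\ln\ln\kappa$. The gap $s(1-\delta)/(1+\delta)^2$ therefore exceeds $(1-\epsilon)\ln\kappa/\ln\ln\kappa$ for small $\delta$ and large $\kappa$.

*(c)* Fix $s,d$ with $1/\alpha-\epsilon<d/s<1/\alpha$. Choose $\delta$ so that

$$
g=(1-\delta)s-\alpha(1+\delta)d>0 .
$$

Use Lemma 5(b) with $\lambda=c$, where $c$ is the least positive integer such that $u=(2c)^{s/d}\ge8s\kappa$. Then $u=\Theta(\kappa)$, $c=\Theta(\kappa^{d/s})$, and $mu/4\le V\le4msu$.

A satisfiable formula gives $D^*(\bar N)\le2ms\le V/\kappa$. For an unsatisfiable one, (14) gives $D^*(\alpha\bar N)\ge gmc$. Hence

$$
\frac V{D^*(\alpha\bar N)}\le\frac{4su}{gc}=O\big(\kappa^{1-d/s}\big),
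$$

which is below $\kappa^{1-1/\alpha+\epsilon}$ for all sufficiently large $\kappa$. ∎
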